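# Minimax estimation of average treatment effects using instrumental variables: many covariate strata and the value of monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the no-interaction assumptions of Wang and Tchetgen Tchetgen (2018), an instrument identifies the average treatment effect without monotonicity, provided that enough covariates are adjusted for. We determine what this adjustment costs. Let the instrument, treatment and outcome be binary, and let the covariates define $K$ strata. Suppose that in each stratum the instrument propensity is bounded away from 0 and 1, and the first-stage risk difference is at least $c$ in absolute value, where $c\le1/2$. Up to constants and truncation at one, the minimax root mean squared error from $n$ observations is
$$\frac1{c\sqrt n}+\frac{K}{nc^2\log K}.$$
If the first stage is known to be positive, as under monotonicity, the second term becomes $K/(nc\log K)+K/(nc^2\log^3K)$. We also give matching bounds when the sign may be reversed in a given fraction of the population. The lower bounds hold even if the instrument is a fair coin and both no-interaction assumptions are true. For equally likely strata, a fair coin, and suitably bounded effects and first stages, we find the exact limit of the minimax error. In that setting monotonicity can save a power of $K$ in sample size.

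## 1 Introduction

Instrumental variables (IVs) make causal inference possible when treatment and outcome have unmeasured common causes. If the instrument never discourages anyone from taking the treatment, a condition called monotonicity, it identifies the average effect among compliers (Imbens and Angrist, 1994). The average treatment effect (ATE) in the whole population requires other assumptions.

Wang and Tchetgen Tchetgen (2018), hereafter WT, showed that either of two no-interaction assumptions suffices, with no appeal to monotonicity. The ATE is then the average over covariates of the conditional Wald ratio. They gave bounded, multiply robust estimators of this quantity, which are root-$n$ consistent under finite-dimensional working models and a first stage bounded away from zero. Because the assumptions concern whatever remains unmeasured, WT advise recording many covariates, even when the instrument is randomized.

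Their asymptotic theory does not say how much adjustment a given sample can support. Nor can it show whether anything is lost by giving up monotonicity, since a sign restriction that holds strictly leaves the efficiency bound unchanged.

We answer both questions for discrete covariates by finding the minimax rate jointly in the sample size $n$, the number of strata $K$, the instrument strength $c\le 1/2$, and the fraction $\eta$ of the population in strata with a negative first stage. With the instrument propensity bounded away from 0 and 1, uniformly consistent estimation is possible exactly when $n$ is of larger order than the following thresholds.

| Knowledge of the first-stage sign | Threshold for $n$ |
|---|---|
| None | $\dfrac{K}{c^2\log K}$ |
| Positive outside a fraction $\eta$ | $\dfrac{K}{c\log K}+\dfrac{K}{c^2\log K\,\min\{\log K,\log(e+1/\eta)\}^2}$ |
| Positive everywhere | $\dfrac{K}{c\log K}+\dfrac{K}{c^2\log^3K}$ |

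Monotonicity is therefore worth a factor of order $\min(1/c,\log^2K)$ in sample size, although it plays no part in identification. With saturated working models, the bounded estimators of WT require $n\gg K/c^2$ even under monotonicity, at least for $c\le1/8$.

The closest earlier results concern the ATE without unmeasured confounding, which corresponds to perfect compliance. For fixed overlap and $K\lesssim n\log n$, Zeng et al. (2024) proved a lower bound of order $n^{-1/2}+K/(n\log n)$, and Tan and Syrgkanis (2026) report a matching estimator. In that problem randomization removes the dependence on $K$, whereas in ours it does not. In the normal linear IV model, a known first-stage sign permits unbiased estimation (Andrews and Armstrong, 2017), which is otherwise impossible (Hirano and Porter, 2015). Zhu (2021) studies how small violations of monotonicity affect inference on the complier effect. We know of no earlier minimax rate for the average Wald estimand that is sharp in both $K$ and $c$, or that measures the value of the sign.

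Several of our tools come from elsewhere. Moment-matching priors and unbiased estimation of approximating polynomials are due to Lepski et al. (1999), and were developed for discrete laws by Jiao et al. (2015) and Wu and Yang (2016). Carpentier et al. (2021) found that a one-sided constraint improves a Gaussian resolution limit from $\log^{-1/2}$ to $\log^{-3/2}$; the same effect produces our $\log^3K$. The signed weights that we use for small strata are in the spirit of Orlitsky et al. (2016).

Section 2 sets up the problem. Section 3 gives the lower bound, and Section 4 constructs an estimator that attains it. Section 5 treats equally likely strata, and Section 6 discusses implications. All proofs are in the Appendix.

## 2 Framework and notation

We observe $n$ independent copies of $(X,Z,D,Y)$. The instrument $Z$, treatment $D$ and outcome $Y$ are binary, and $X\in\{1,\dots,K\}$ with $K\ge3$. Write $p_x=P(X=x)$, $\pi_x=P(Z=1\mid X=x)$, and
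$$\theta_x=E[D\mid Z=1,X=x]-E[D\mid Z=0,X=x],$$
$$\delta_x=\frac{E[Y\mid Z=1,X=x]-E[Y\mid Z=0,X=x]}{\theta_x}.$$
The average Wald estimand is $\Delta=\sum_xp_x\delta_x$.

Let $U$ be unmeasured, and let $D(z)$ and $Y(z,d)$ be potential values. WT use the following assumptions, in which we state relevance stratum by stratum.

- **A1.** $Y(z,d)=Y(d)$.
- **A2.** $Z\perp U\mid X$.
- **A3.** $\theta_x\neq0$ for all $x$.
- **A4.** $Y(d)\perp(D,Z)\mid X,U$.
- **A5.a.** $E[D\mid Z=1,X,U]-E[D\mid Z=0,X,U]$ is free of $U$.
- **A5.b.** $E[Y(1)-Y(0)\mid X,U]$ is free of $U$.

By their Theorem 1, A1–A4 and either part of A5 imply $\delta_x=E[Y(1)-Y(0)\mid X=x]$. Then $|\delta_x|\le1$ and $\Delta$ is the ATE.

Fix $\epsilon\in(0,1/2]$. For $c\in(0,1]$ and $\eta\in[0,1]$, let $\mathcal P(K,c,\eta)$ consist of the observed data laws with
$$\epsilon\le\pi_x\le1-\epsilon,\qquad|\theta_x|\ge c,\qquad|\delta_x|\le1,\qquad\sum_{x:\theta_x<0}p_x\le\eta .$$
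Thus $\eta=1$ leaves the signs unrestricted, and monotonicity gives $\eta=0$.

Our lower bounds use the smaller class $\mathcal Q(K,c,\eta)$. It contains the laws in $\mathcal P(K,c,\eta)$ generated by a causal model with three properties:

1. $Z$ is a fair coin, independent of $X$, $U$ and all potential values.
2. A1–A4, A5.a and A5.b all hold.
3. $D(1)\ge D(0)$ in every stratum with $\theta_x>0$.

For a class $\mathcal C$, the minimax error is
$$\mathcal R_n(\mathcal C)=\inf_{\hat\Delta}\sup_{P\in\mathcal C}\{E_P(\hat\Delta-\Delta)^2\}^{1/2}.$$
Define
$$r=\frac K{nc^2\log K},\qquad h=\min\Big\{\log K,\ \log\Big(e+\frac r\eta\Big)\Big\},\qquad \rho=\min\Big\{1,\ \frac1{c\sqrt n}+rc+\frac r{h^2}\Big\},\tag{1}$$
with $h=\log K$ if $\eta=0$. Note that $h\ge1$. The positive constants $C$ and $\kappa$ may change between occurrences and depend at most on $\epsilon$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $\|\cdot\|_1$ for the $\ell^1$ norm of a mass function.

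## 3 A lower bound for the average treatment effect

**Theorem 1.** There is an absolute constant $\kappa>0$ such that, for all $n\ge1$, $K\ge3$, $0<c\le1/2$ and $0\le\eta\le1$,
$$\mathcal R_n\{\mathcal Q(K,c,\eta)\}\ge\kappa\rho .$$

The proof, in Appendix B, uses the following family of strata. For a binary value $z$, put $\tilde z=2z-1$.

**Lemma 1.** Let $\theta\in(-1,1]$ be nonzero and let $2|\delta|\le1+\min(\theta,0)$. There is a stratum with properties 1–3, first stage $\theta$ and treatment effect $\delta$, in which $(Z,D,Y)$ has mass function
$$P_{\theta,\delta}=\frac{1-\theta}8+\theta Q_\delta,\qquad Q_\delta(z,d,y)=\frac{(1+\tilde z\tilde d)(1+\delta\tilde d\tilde y)}8 .\tag{2}$$

At $\theta=0$, formula (2) does not involve $\delta$. That value is excluded from the model, but a signed mixture of permitted strata can imitate it. Such a mixture yields two random populations that have opposite ATEs and almost the same data distribution. The imitation is harder when little weight may be put on negative values of $\theta$, and this accounts for the factor $h^{-2}$.

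## 4 Rate-optimal estimation

### 4.1 Bounded estimation within strata

With saturated working models, the estimating equations of WT separate across strata. Suppose that equations without a solution are also handled stratum by stratum. Each of their bounded estimators then has the form in the next result, where $N_x$ is the number of observations in stratum $x$.

**Proposition 1.** Let $\hat\Delta=\sum_x(N_x/n)\hat\delta_x$, where $\hat\delta_x\in[-1,1]$ depends only on the observations in stratum $x$. If $c\le1/8$, then
$$\sup_{P\in\mathcal Q(K,c,0)}|E_P\hat\Delta-\Delta|\ge\kappa\min\{1,K/(nc^2)\}.$$

We therefore let the stratum estimates leave $[-1,1]$ and truncate only their average.

### 4.2 Polynomial bias correction

Set
$$\ell=\lceil(\log K)/70\rceil,\qquad k=\lceil h/70\rceil\le\ell .$$
Until Section 4.5 we work in one stratum and omit the subscript $x$. Let $\Gamma=1$ if $\theta>0$ and $\Gamma=e^{7k}$ if $\theta<0$.

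Pair the $i$th unit having $Z=1$ with the $i$th unit having $Z=0$. Let $W_i$ and $V_i$ be their differences in $D$ and in $Y$. The pairs $(W_i,V_i)$ are independent and identically distributed in $[-1,1]^2$, with mean $(\theta,\theta\delta)$.

We first combine pairs so as to strengthen the first stage without changing the Wald ratio. In a block of $2b$ pairs, let $\bar W'$ be the average of $W$ over the first half, and let $\bar W,\bar V$ be averages over the second half. Put
$$H=\frac1{3\max(|\bar W'|,b^{-1/2})},\qquad W^*=H\bar W,\qquad V^*=H\bar V .$$

Let $F_j$ be the polynomial of degree $j-1$ determined by the Fejér kernel,
$$F_j(\sin^2\alpha)=\frac{\sin^2j\alpha}{j^2\sin^2\alpha}.$$
For $j\ge1$, put $k_j=\min(j,k)$ and $q=\lceil j/k_j\rceil$, and define
$$\psi(\phi)=\frac{\int_0^\phi F_q(t^2)\,dt}{\int_0^1F_q(t^2)\,dt},\qquad R_j(\phi)=F_{k_j}\{\psi(\phi)\}^3F_q(\phi^2)^2 .$$
Since $R_j(0)=1$, we can write $1-R_j(\phi)=\sum_{i\ge1}\beta_i\phi^i$. Using disjoint blocks, set
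$$\Psi_{j,b}=V_1^*\sum_{i\ge1}\beta_i\prod_{l=2}^iW_l^* .$$

**Lemma 2.** The statistic $\Psi_{j,b}$ uses at most $18(j-1)b$ pairs, and
$$|E\Psi_{j,b}-\delta|\le C\Gamma\min\Big[1,\big\{jk_j\min(1,\sqrt b|\theta|)\big\}^{-3}\Big],\qquad\|\Psi_{j,b}-\delta\|_2\le3e^{17j}.$$

### 4.3 Large strata

Suppose that $m\ge25\ell$ pairs are available. Form five groups of $\nu=\lfloor m/5\rfloor$ pairs, and let $\hat\theta$ be the average of $W$ in the first group.

- If $\nu\hat\theta^2<\ell k^2$, let $\Phi_m=\Psi_{\ell,b}$ with $b=\lfloor\nu/(5\ell)\rfloor$, computed from the other four groups.
- Otherwise, let $(\bar W_i,\bar V_i)$, $i=1,\dots,4$, be the averages in those groups. Put $d_0=0$, $d_i=d_{i-1}+(\bar V_i-d_{i-1}\bar W_i)/\hat\theta$, and $\Phi_m=d_4$.

The second rule applies a paired version of the influence function correction of WT four times.

**Lemma 3.** For $m\ge25\ell$,
$$|E\Phi_m-\delta|\le C\Gamma\min\Big(1,\frac1{\ell k^2mc^2}\Big),\qquad E(\Phi_m-\delta)^2\le\frac C{mc^2}+\frac{Ce^{35\ell}}{m^2c^4}.$$

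### 4.4 Small strata

Put $G_i=\Psi_{\lceil i/18\rceil,1}$, which uses at most $i-1$ pairs. We average these statistics with signed weights that depend on the observed counts. Let $\mathrm{La}_N$ be the Laguerre polynomial of degree $N$. For integers $N\ge0$ and $1\le i<\ell$, define
$$a_i(N)=\frac{4i^2}{\pi\ell(N+1)}\int_0^\pi\mathrm{La}_{N+1}(\ell\sin^2t)\cos(2it)\,dt,\qquad a_\ell(N)=1-\sum_{i<\ell}a_i(N).$$

**Lemma 4.** We have $a_i(N)=0$ whenever $i>N+1$, and $|a_i(N)|\le4\ell e^{\ell/2}/(N+1)$ for $i<\ell$. If $N$ is Poisson with mean $\mu>0$, the numbers $\alpha_i=Ea_i(N)$ form a probability vector, and
$$\sum_{i<\ell}\frac{\alpha_i}{i^2}\le\frac2{\ell\mu}.$$

Let $M_0,M_1$ be the counts in the two instrument arms and let $M=\min(M_0,M_1)$. The estimate for the stratum is
$$\hat\delta=\sum_{i,i'=1}^\ell a_i(M_0)a_{i'}(M_1)G_{\min(i,i')}+1(M\ge25\ell)(\Phi_M-G_\ell).\tag{3}$$
By Lemma 4, every term with a nonzero coefficient uses only observed pairs.

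### 4.5 The estimator and its rate

Draw two independent Poisson$(n/4)$ sample sizes. If their sum exceeds $n$, report zero. Otherwise take disjoint subsamples of these sizes. Compute the stratum counts $N_x'$ from the first and the estimates (3) from the second. Let $\hat\Delta$ be the truncation to $[-1,1]$ of
$$\tilde\Delta=\frac4n\sum_xN_x'\hat\delta_x .$$
Averaging over the auxiliary randomness removes it without increasing the risk.

**Theorem 2.** For all $n\ge1$, $K\ge3$, $0<c\le1$ and $0\le\eta\le1$,
$$\sup_{P\in\mathcal P(K,c,\eta)}\{E_P(\hat\Delta-\Delta)^2\}^{1/2}\le C\rho .$$
Hence, for $c\le1/2$, every class between $\mathcal Q(K,c,\eta)$ and $\mathcal P(K,c,\eta)$ has minimax error of order $\rho$.

For $\eta=1$, the quantity $h$ is bounded when $r\le1$, and $r/h^2$ is bounded below when $r>1$. So $\rho$ has the order of $\min\{1,1/(c\sqrt n)+r\}$. For $\eta=0$, we have $h=\log K$. These are the two rates in the abstract.

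**Corollary 1.** Let $K$, $c\le1/2$ and $\eta$ vary with $n$. Put $h_0=\min\{\log K,\log(e+1/\eta)\}$, with $h_0=\log K$ if $\eta=0$. The minimax error over any of the classes in Theorem 2 tends to zero if and only if
$$\frac K{nc\log K}+\frac K{nc^2h_0^2\log K}\longrightarrow0 .$$

**Remark 1.** The estimator does not use $\pi_x$ or $\epsilon$, and it uses $c$ and $\eta$ only through $k$. The proof shows that $k=\ell$ is rate-optimal for $\eta=0$ and that $k=1$ is rate-optimal for $\eta=1$. In these two cases $c$ need not be known.

## 5 Exact limits with equally likely strata

The populations used for Theorem 1 have unknown, unequal stratum probabilities. If the strata are equally likely, samples much smaller than $K$ are informative, and the limiting error can be found exactly.

Fix $0<c<\bar c$ and $\bar\delta>0$ with $\bar c+2\bar\delta\le1$. For $\eta\in\{0,1\}$, let $\mathcal E_\eta$ consist of the laws in $\mathcal Q(K,c,\eta)$ with $p_x=1/K$, $|\theta_x|\le\bar c$ and $|\delta_x|\le\bar\delta$ for all $x$. Let $T_m$ be the Chebyshev polynomial of degree $m$.

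**Theorem 3.** Fix an integer $m\ge1$. Let $n,K\to\infty$ with $n^m/K^{m-1}\to\infty$ and $n^{m+1}/K^m\to0$. Then
$$\mathcal R_n(\mathcal E_0)\to\frac{\bar\delta}{T_m\!\left(\frac{\bar c+c}{\bar c-c}\right)},\qquad\mathcal R_n(\mathcal E_1)\to\frac{\bar\delta}{T_{\lfloor m/2\rfloor}\!\left(\frac{\bar c^2+c^2}{\bar c^2-c^2}\right)} .$$

The proof, in Appendix F, rests on the familiar fact that groups of $m$ observations reveal $m$ moments of a mixing distribution (see, for example, Tian et al., 2017).

For illustration, take $c=0.02$ and $\bar c=0.5$, and ask for half the error $\bar\delta$ of the estimator that always reports zero. The first limit falls below $\bar\delta/2$ at $m=4$, and the second at $m=34$. The sample size threshold is thus $K^{3/4}$ with monotonicity and $K^{33/34}$ without it.

## 6 Discussion

Our results show how far root-$n$ estimation extends when the working models of WT are saturated. Suppose that $c\le1/2$ and $nc^2\to\infty$. Without a sign restriction, the rate $1/(c\sqrt n)$ is attainable if and only if $K\lesssim c\sqrt n\log K$. Under monotonicity, the condition is $K\lesssim\sqrt n\min(\log K,c\log^3K)$. If $\pi_x$ and $\theta_x$ were both known, inverse probability weighting would attain this rate for every $K$. Since $\pi_x$ is known in Theorem 1, the additional terms in (1) are the cost of not knowing the first stage.

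The gain from monotonicity is sensitive to violations. By Corollary 1, allowing a fixed fraction $\eta>0$ of reversals leaves a saving of order at most $\log^2(e+1/\eta)$, however large $K$ and $1/c$ become.

The estimator was designed to establish the rate, and its constants are too conservative for practical use. We have not determined the sharp dependence on $\epsilon$, or whether one estimator can attain the rate for all $\eta$ at once.

## Appendix

### A Proof of Lemma 1

Put $\gamma=\delta$ if $\theta>0$ and $\gamma=\delta(1-\theta)/(1+\theta)$ if $\theta<0$. Then $|\delta|+|\gamma|\le1$ and $\gamma(1-|\theta|)=\delta(1-\theta)$.

Let $U$ and $Z$ be independent fair coins. Independently of both, call a unit responsive with probability $|\theta|$. A responsive unit has $D(z)=z$ if $\theta>0$ and $D(z)=1-z$ if $\theta<0$. Any other unit has $D(z)=U$. Given $U$, draw $Y(0)$ and $Y(1)$ independently of everything else, with
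$$P\{Y(d)=1\mid U\}=\tfrac12(1+\delta\tilde d-\gamma\tilde U).$$
Given $U$, the first stage is $\theta$ and the treatment effect is $\delta$, so properties 1–3 hold. Moreover,
$$E\tilde Z\tilde D=\theta,\qquad E\tilde Z\tilde Y=\theta\delta,\qquad E\tilde D\tilde Y=\delta-\gamma(1-|\theta|)=\theta\delta .$$
Moments of odd order vanish, because the law is unchanged when $Z,U,D,Y$ are all complemented. These moments determine (2). ∎

### B Proof of Theorem 1

All constants in this section are absolute.

**Step 1: the first term.** For $|\delta|\le1/3$, the laws $P_{c,\delta}$ and $P_{c,0}$ differ by $c|\delta|/4$ in the four cells with $z=d$ and agree elsewhere. Their chi-squared divergence, and so their Kullback–Leibler divergence, is at most $2c^2\delta^2$. Pinsker's inequality gives
$$\|P_{c,\delta}^{\otimes j}-P_{c,0}^{\otimes j}\|_1\le2c|\delta|\sqrt j .\tag{4}$$
Give all strata the same law, and compare $\delta=0$ with $\delta=\min\{1/3,1/(2c\sqrt n)\}$. Le Cam's two-point argument yields the lower bound $\kappa\min\{1,1/(c\sqrt n)\}$.

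For bounded $K$ this proves the theorem, since then $r\le C/(nc^2)$. It remains to prove the bound $\kappa\min\{1,r(c+h^{-2})\}$ for $K$ above an absolute constant.

**Step 2: parameters.** Let $A\ge1$ be a constant to be chosen in Step 5. Until it is chosen, no constant denoted by $C$ depends on it. Put $k_*=\lceil Ah\rceil$ and $m=36\lceil A\log K\rceil$. There are two cases.

- *Case I:* $72c(12k_*)^2>1$. Put $N=(8c)^{-1/2}$ and $g\equiv1$.
- *Case II:* $72c(12k_*)^2\le1$. Put $N=12k_*$ and
$$g(u)=\frac1I\int_{-\infty}^u\Big(\frac{\sin v}v\Big)^{2k_*}dv,\qquad I=\int_{-\infty}^\infty\Big(\frac{\sin v}v\Big)^{2k_*}dv .$$

In both cases,
$$1/2\le N\le36k_*\le m,\qquad N^{-2}\ge8c .\tag{5}$$
The function $g$ extends to an entire function. It lies in $[0,1]$ on the real line, and $g(1)\ge1/2$.

In Case II, the inequality $\sin v/v\ge1-v^2/6$ on $|v|\le k_*^{-1/2}$ gives $I\ge k_*^{-1/2}$. Integrating vertically from the real axis and using $|\sin v/v|\le e^{|\operatorname{Im}v|}$ gives $|g(u)|\le2e^{2k_*|u|}$. Since $|\sin v/v|\le\sin1$ for real $|v|\ge1$, we also have
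$$g(u)\le\sqrt{k_*}(\sin1)^{2k_*-2}\le Ce^{-k_*/4}\qquad(u\le-1).\tag{6}$$
In either case, $|g|\le2e^{m/2}$ on the circle $\mathcal O=\{u:|u|=3m/N\}$.

**Step 3: interpolation weights.** Let $\mathcal A=\{2,3\}\cup\{1^2,2^2,\dots,m^2\}$. For $\zeta\in\mathcal A$, put
$$w_\zeta=\prod_{\zeta'\in\mathcal A\setminus\{\zeta\}}\frac{\zeta'}{\zeta'-\zeta}.$$
The identity
$$\prod_{i\le m,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2$$
gives $|w_{j^2}|\le12/|(j^2-2)(j^2-3)|$. The weights $w_2$ and $w_3$ are bounded in $m$ because $\sum i^{-2}<\infty$. Hence
$$\sum_\zeta|w_\zeta|\zeta\le C,\qquad\sum_\zeta|w_\zeta|\zeta^2\le Cm .\tag{7}$$

Associate with each $\zeta$ the two nodes $u=\pm(1+\zeta/N^2)^{1/2}$, with weights
$$v_u=w_\zeta\,\frac{u+1}{2u}\,\frac{g(u)}{g(1)},\qquad\text{so that}\quad|v_u|\le2|w_\zeta|g(u).$$
The nodes lie inside $\mathcal O$ and are the zeros of
$$\Omega(u)=\prod_{\zeta\in\mathcal A}\Big\{1-\frac{N^2(u^2-1)}\zeta\Big\}.$$
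We have $\Omega(1)=1$. At a node, $1/\{(u-1)\Omega'(u)\}=-w_\zeta(u+1)/(2u)$. For any entire $f$, the residue theorem therefore gives
$$f(1)-\sum_uv_uf(u)=\frac1{2\pi\mathrm i\,g(1)}\oint_{\mathcal O}\frac{f(u)g(u)}{(u-1)\Omega(u)}\,du .$$
On $\mathcal O$ we have $|N^2(u^2-1)|\ge8m^2$, so $|\Omega|\ge7^m$. Also $|u|/|u-1|\le3/2$ there. Consequently
$$\Big|f(1)-\sum_uv_uf(u)\Big|\le6e^{m/2}7^{-m}\max_{\mathcal O}|f| .\tag{8}$$
For a sequence of entire functions, summing under the integral gives the same bound in $\ell^1$ norm. Taking $f=1$ in (8) and using (7) shows that $S=\sum_u|v_u|$ satisfies $1/2\le S\le C$.

**Step 4: a stratum for each node.** For $t\in(0,1]$ specified below, define
$$\Lambda=\min\Big\{\frac nK,\frac1{144^2c^2N^2m}\Big\},\qquad s=1+t(u-1),$$
$$\lambda(u)=\Lambda\frac{s^2+3}4,\qquad\theta(u)=\frac{s^2-1}{s^2+3}.$$
For real $u$ we have $\theta(u)\in[-1/3,1)$, so Lemma 1 permits $\delta=\pm1/3$. We choose $t\le48cN^2$ so that $|\theta(u)|\ge c$ at every node.

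In Case I, take $t=1=8cN^2$. At every node, $\theta(u)=2c\zeta/(1+2c\zeta)\ge c$, because $c\le1/2$.

In Case II, a positive node is at most $\sqrt{2\zeta}$. The numbers $\sqrt\zeta$ are at least $2-\sqrt3$ apart. It follows that the positive nodes and the point 1 are at least $1/(6N^2)$ apart. Put $B=1/(18cN^2)\ge4$. The interval $[B-2,B-1]$ therefore contains a point $u_*$ at distance at least $1/(12N^2)$ from all nodes. Take $t=2/(1+u_*)$, so that $36cN^2\le t\le48cN^2<1$. At every node,
$$\big||s|-1\big|=t\min(|u-1|,|u+u_*|)\ge3c .$$
Since $|\theta(u)|\ge\min\{||s|-1|,2\}/3$, we obtain $|\theta(u)|\ge c$. Positive nodes have $s>1$, and hence $\theta(u)>0$.

In both cases $|\lambda(u)|\le\Lambda|u|^2$ when $|u|\ge1$. Thus $\lambda(u)\le5\Lambda\zeta$ at the nodes and $|\lambda|\le36m^2\Lambda$ on $\mathcal O$. By (7) and (8),
$$\sum_uv_u\lambda(u)\ge\frac\Lambda2,\qquad\sum_u|v_u|\lambda(u)\le C\Lambda,\qquad\sum_u|v_u|\lambda(u)^2\le Cm\Lambda^2 .\tag{9}$$
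By (6) and (7), with an empty sum in Case I,
$$\sum_{u:\theta(u)<0}|v_u|\{1+\lambda(u)/\Lambda\}\le Ce^{-k_*/4}.\tag{10}$$

For $\delta=\pm1/3$, let $\Pi(u,\delta)$ be the joint mass function of eight independent Poisson counts with means
$$\mu_i=\lambda(u)P_{\theta(u),\delta}(i)=\frac\Lambda8\{1-2Q_\delta(i)\}+\frac\Lambda4Q_\delta(i)s^2 .$$
Each coordinate of $\Pi$ is entire in $u$. Since $0\le Q_\delta(i)\le1/3$, the first term of $\mu_i$ is nonnegative. On $\mathcal O$, therefore,
$$\log\|\Pi(u,\delta)\|_1=\sum_i(|\mu_i|-\operatorname{Re}\mu_i)\le\frac\Lambda2(\operatorname{Im}s)^2\le\frac{9\Lambda t^2m^2}{2N^2}\le\frac m2 .$$
Also $\Pi(1,\delta)$ does not depend on $\delta$. So (8) gives
$$\Big\|\sum_uv_u\{\Pi(u,1/3)-\Pi(u,-1/3)\}\Big\|_1\le12\cdot2^{-m}.\tag{11}$$

**Step 5: two priors.** Fix $\sigma\in\{-1,1\}$. For each $x<K$, independently draw a node $u$ with probability $|v_u|/S$, and set
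$$\lambda_x=\lambda(u),\qquad\theta_x=\theta(u),\qquad\delta_x=\sigma\operatorname{sign}(v_u)/3 .$$
Put $\lambda_K=100n$, $\theta_K=1$ and $\delta_K=0$. Let $P$ have $p_x=\lambda_x/\sum_{x'}\lambda_{x'}$ and conditional laws $P_{\theta_x,\delta_x}$.

We first check the restriction on negative first stages. If $h=\log K$, then by (10) the prior probability that any $\theta_x$ is negative is at most $CK^{1-A/4}$. If $h<\log K$, then $\eta>0$ and $K\Lambda/n\le r\le\eta e^h$. By (10), the prior mean of $\sum_{\theta_x<0}p_x$ is then at most $C\eta e^{(1-A/4)h}$. Now fix $A$ so large that, in both situations, $P\in\mathcal Q(K,c,\eta)$ with prior probability at least $0.99$. Markov's inequality permits this in the second situation.

By (9), each $\sigma\lambda_x\delta_x$ with $x<K$ has mean at least $\kappa\Lambda$ and variance at most $Cm\Lambda^2$. Also $E\sum_x\lambda_x\le Cn$. Since $m/K\to0$, the inequalities of Chebyshev and Markov show that, for large $K$, the event
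$$P\in\mathcal Q(K,c,\eta),\qquad\sigma\Delta\ge\varrho:=\kappa K\Lambda/n\tag{12}$$
has prior probability at least $0.97$. By (5), $\varrho\ge\kappa\min\{1,r(c+h^{-2})\}$.

**Step 6: reduction to testing.** Suppose that we observe independent Poisson counts with means $\lambda_xP_{\theta_x,\delta_x}(z,d,y)$. Under each prior, the strata are independent. By (11), the marginal laws of the counts for $\sigma=1$ and $\sigma=-1$ are within total variation distance $CK2^{-m}$. For large $K$, every test of $\sigma$ thus has average error at least $0.45$.

Given the intensities, the total count is Poisson with mean at least $100n$. It is below $n$ with probability at most $0.02$. Otherwise, order the observations at random; the first $n$ form an independent sample from $P$. Apply any estimator to them, and guess $\sigma$ from its sign. An error requires that the count be too small, that (12) fail, or that $|\hat\Delta-\Delta|\ge\varrho$. Hence
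$$\sup_{P\in\mathcal Q(K,c,\eta)}P(|\hat\Delta-\Delta|\ge\varrho)\ge0.4,$$
which completes the proof. ∎

### C Proof of Proposition 1

Let $p=\min\{1/K,1/(8nc^2)\}$. Give each of the first $K-1$ strata probability $p$, and give the last stratum the law $P_{1,0}$. Compare the two populations in which the first $K-1$ strata all have law $P_{c,1/3}$ or all have law $P_{c,-1/3}$. Their ATEs differ by $2(K-1)p/3$.

Condition on $N_x$ and apply (4). The two means of $\hat\Delta$ differ by at most
$$\frac{4c(K-1)}{3n}EN_1^{3/2}\le\frac{4c}3(K-1)p\sqrt{1+np}\le\frac{(K-1)p}2 .$$
Here we used the Cauchy–Schwarz inequality and $c^2(1+np)\le9/64$. In one of the two populations, the absolute bias is therefore at least $(K-1)p/12$. ∎

### D Proofs of Lemmas 2–4

**Proof of Lemma 2.** Put $\phi=EW^*=\theta EH$. Then $\phi$ has the sign of $\theta$, and $EV^*=\phi\delta$. Jensen's inequality gives
$$|\phi|\ge\frac{|\theta|}{3(|\theta|+2b^{-1/2})}\ge\frac19\min(1,\sqrt b|\theta|).\tag{13}$$
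Chebyshev's inequality gives $P(|\bar W'|<|\theta|/2)\le4/(b\theta^2)$, so $9EH^2\le\min(b,8/\theta^2)$. Both $E\bar W^2$ and $E\bar V^2$ are at most $\theta^2+1/b$. Therefore $\|W^*\|_2\le1$, $\|V^*\|_2\le1$ and $|\phi|\le1$. By independence of the blocks,
$$E\Psi_{j,b}-\delta=-\delta R_j(\phi),\qquad\|\Psi_{j,b}-\delta\|_2\le1+\sum_i|\beta_i| .\tag{14}$$

The degree of $R_j$ is $3(k_j-1)(2q-1)+4(q-1)$. This is at most $9(j-1)$, since $k_jq\le j+k_j-1$. The bound on the number of pairs follows.

For $y\in[0,1]$, we have $0\le F_i(y)\le\min\{1,1/(i^2y)\}$. Also $F_q(t^2)\ge4/\pi^2$ for $0\le t\le1/q$, and $\int_0^1F_q(t^2)\,dt\le2/q$. Hence the odd polynomial $\psi$ satisfies
$$\frac2{\pi^2}\min(1,q\phi)\le\psi(\phi)\le1\qquad(0\le\phi\le1).$$
For $0<\phi\le1$, it follows that $0\le R_j(\phi)\le1$ and
$$R_j(\phi)\le\frac C{\{k_j^2\min(1,q\phi)\}^3\max(1,q\phi)^3}\le\frac C{(jk_j\phi)^3}.$$

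For negative arguments, use
$$F_i(y)=\prod_{l=1}^{i-1}\Big\{1-\frac y{\sin^2(l\pi/i)}\Big\},\qquad\prod_{l=1}^{i-1}\sin(l\pi/i)=\frac i{2^{i-1}}.$$
These give $|F_i|\le8^i$ on $[-1,0]$. Thus, for $-1\le\phi<0$,
$$|R_j(\phi)|\le\frac{8^{3k_j}}{\max(1,q|\phi|)^3}\le8^{3k_j}k_j^6\min\{1,(jk_j|\phi|)^{-3}\}.$$
Since $8^{3k_j}k_j^6\le Ce^{7k}$, the bias bound follows from (13) and (14).

Finally, $|R_j|\le8^{3j}$ on $[-1,1]$, so its coefficients in the Chebyshev basis are at most $2\cdot8^{3j}$ in absolute value. The absolute coefficients of $T_i$ sum to at most $3^i$, by the three-term recurrence. Hence $1+\sum_i|\beta_i|\le3\cdot8^{3j}3^{9j}\le3e^{17j}$. ∎

**Proof of Lemma 3.** Put $\xi=\sqrt\nu|\hat\theta-\theta|$, $y=\sqrt\nu|\hat\theta|$, $s=\sqrt\nu|\theta|$ and $B=\ell k^2$. By Hoeffding's inequality, each moment of $\xi$ is bounded by a constant. We bound the contribution of each rule.

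*The event $y^2\ge B$.* Here $y\ge1$ and $s\le y+\xi\le y(1+\xi)$. The recursion can be written as
$$d_i-\delta=(d_{i-1}-\delta)(1-\bar W_i/\hat\theta)+(\bar V_i-\delta\bar W_i)/\hat\theta .$$
Given $\hat\theta$, the absolute bias of $d_4$ is at most
$$\frac{\xi^4}{y^4}\le\xi^4\min\Big\{1,\frac{(1+\xi)^2}{Bs^2}\Big\}.$$
The conditional $L^2$ errors $e_i$ satisfy $e_0\le1$ and $e_i\le\{(1+\xi)e_{i-1}+2\}/y$. So $e_4\le(3+\xi)^4/y\le(3+\xi)^5/s$. This event contributes at most $C\min\{1,1/(Bs^2)\}$ to the bias and $C/s^2$ to the mean squared error.

*The event $y^2<B$.* Here $s\le\sqrt B(1+\xi)$. By Markov's inequality, the event has probability at most $C\min(B/s^2,B^2/s^4)$. It is independent of $\Psi_{\ell,b}$, which uses at most $18\ell b\le4\nu$ pairs. Also $b\ge\nu/(10\ell)$.

By Lemma 2, the contribution to the bias is always at most $C\Gamma$. If $b\theta^2\le1$, it is also at most
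$$\frac{C\Gamma}{\ell^2k^2b\theta^2}\le\frac{C\Gamma}{Bs^2}.$$
If $b\theta^2>1$, then, because $k\le\ell$, it is at most
$$\frac{C\Gamma}{(\ell k)^3}\cdot\frac B{s^2}\le\frac{C\Gamma}{Bs^2}.$$
The contribution to the mean squared error is at most $Ce^{34\ell}B^2/s^4\le Ce^{35\ell}/s^4$. The lemma follows because $s^2\ge mc^2/10$. ∎

**Proof of Lemma 4.** We use three classical facts. For $y,\mu\ge0$,
$$|\mathrm{La}_N(y)|\le e^{y/2},\qquad\sum_{N\ge0}e^{-\mu}\frac{\mu^N}{N!}\mathrm{La}_N(y)=J_0(2\sqrt{\mu y}),\tag{15}$$
$$J_0(2y\sin t)=J_0(y)^2+2\sum_{i\ge1}J_i(y)^2\cos(2it),\tag{16}$$
where $J_i$ is the Bessel function of the first kind. See Szegő (1975, (7.21.3) and (5.1.16)) and Watson (1944, §11.2).

Write $\mathrm{La}_{N+1}(\ell\sin^2t)=f_0+2\sum_{i=1}^{N+1}f_i\cos(2it)$, with $f_i=0$ for $i>N+1$. Then $a_i(N)=4i^2f_i/\{\ell(N+1)\}$ for $i<\ell$. Differentiating twice at $t=0$ gives $\sum_i4i^2f_i=\ell(N+1)$. This proves that $a_i(N)=0$ for $i>N+1$, including $i=\ell$. The bound on $|a_i(N)|$ follows from (15).

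For Poisson $N$, (15) gives
$$E\frac{\mathrm{La}_{N+1}(y)}{N+1}=\frac{J_0(2\sqrt{\mu y})-e^{-\mu}}\mu .$$
By (16), therefore, $\alpha_i=4i^2J_i(\sqrt{\ell\mu})^2/(\ell\mu)\ge0$ for $i<\ell$. Evaluating (16) and its second derivative at $t=0$ gives
$$\sum_{i\ge1}J_i(y)^2\le\frac12,\qquad\sum_{i\ge1}4i^2J_i(y)^2=y^2 .$$
The first relation gives the stated inequality, and the second gives $\alpha_\ell\ge0$. ∎

### E Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The two Poisson sample sizes sum to more than $n$ with probability at most $2/n$. It is therefore enough to bound the mean squared error of $\tilde\Delta$ when unlimited data are available, and then add $2/n$. In this experiment the strata are independent, and $N_x'$ is independent of $\hat\delta_x$.

Consider a stratum with $\lambda=np_x/4>0$. The counts $M_0,M_1$ are independent Poisson variables with means at least $\epsilon\lambda$. Hence
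$$E(M+1)^{-j}\le C(1+\lambda)^{-j},\qquad P(M<25\ell)\le C\ell^j(1+\lambda)^{-j}\qquad(j=1,2).\tag{17}$$
We may take the pairs from an infinite sequence independent of the counts, so that every $G_i$ is defined. Since the weights $a_i$ sum to one, (3) becomes
$$\begin{aligned}\hat\delta-\delta={}&\sum_{\min(i,i')<\ell}a_i(M_0)a_{i'}(M_1)\{G_{\min(i,i')}-G_\ell\}\\&+1(M<25\ell)(G_\ell-\delta)+1(M\ge25\ell)(\Phi_M-\delta).\end{aligned}\tag{18}$$

Put $\tau=1/c+1/(kc)^2$. In Lemma 2 with $b=1$, replace the exponent 3 by 1 when $j\le k$ and by 2 when $j>k$. This gives, for $i\le\ell$,
$$|EG_i-\delta|\le C\Gamma\min(1,\tau/i^2),\qquad\|G_i-\delta\|_2\le Ce^\ell .$$

Each of the three terms in (18) has absolute mean at most $C\Gamma$. Each also has absolute mean at most $C\Gamma\tau/(\ell\lambda)$. For the first term, both claims follow from independence and Lemma 4. For the second, use (17). For the third, use Lemma 3 and (17). Thus
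$$|E\hat\delta-\delta|\le C\Gamma\min\{1,\tau/(\ell\lambda)\}.\tag{19}$$

By Lemma 4, the absolute coefficients in the first term of (18) sum to at most $C\ell^4e^\ell/(M+1)$. Together with (17), Lemma 3 and $e^{35\ell}\le C\sqrt K$, this yields
$$E(\hat\delta-\delta)^2\le\frac C{(1+\lambda)c^2}+\frac{C\sqrt K}{(1+\lambda)^2c^4}.\tag{20}$$

We now sum over strata. Note that $K\tau/(n\ell)\le Cr(c+k^{-2})\le Cr$. Treating the two signs of $\theta_x$ separately in (19) gives
$$|E\tilde\Delta-\Delta|\le Cr(c+k^{-2})+Ce^{7k}\min(\eta,r).$$
This bound holds for any choice of $k$ between 1 and $\ell$. The definition of $h$ implies $\min(\eta,r)\le(e+1)re^{-h}$. With $k=\lceil h/70\rceil$, the bias is therefore at most $Cr(c+h^{-2})$.

For the variance, (20) gives
$$\operatorname{var}(N_x'\hat\delta_x)\le2\lambda+2(\lambda+\lambda^2)E(\hat\delta_x-\delta_x)^2\le\frac{C\lambda}{c^2}+\frac{C\sqrt K}{c^4}.$$
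Hence
$$\operatorname{var}(\tilde\Delta)\le\frac C{nc^2}+\frac{CK^{3/2}}{n^2c^4}\le\frac C{nc^2}+\frac{Cr^2}{h^4},$$
because $h\le\log K$ and $\log^6K\le C\sqrt K$. Truncation does not increase the error and keeps it at most 2. The final statement of the theorem follows from Theorem 1. ∎

**Proof of Corollary 1.** Since $r/h^2\ge\kappa/(nc^2)$, we have $\rho\to0$ if and only if $rc+r/h^2\to0$. It remains to show that $r/h^2\to0$ is equivalent to $r/h_0^2\to0$. When $\eta=0$, we have $h=h_0$, so let $\eta>0$.

We have $h\le h_0+\max(\log r,0)\le h_0+\sqrt r$. Hence $h/\sqrt r\to\infty$ implies $h_0/\sqrt r\to\infty$. Conversely, if $r\ge\sqrt\eta$, then $h\ge h_0/2$. If $r<\sqrt\eta$, then
$$(r/h^2)^2\le r\sqrt\eta\le Cr/h_0^2,$$
because $\sqrt\eta\log^2(e+1/\eta)$ is bounded. ∎

### F Proof of Theorem 3

For $\eta=0$, let
$$R(\theta)=T_m\Big(\frac{\bar c+c-2\theta}{\bar c-c}\Big)\Big/T_m\Big(\frac{\bar c+c}{\bar c-c}\Big).$$
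For $\eta=1$, replace $(m,\theta,c,\bar c)$ in this formula by $(\lfloor m/2\rfloor,\theta^2,c^2,\bar c^2)$. In either case, denote the denominator by $S$. Then $R$ has degree at most $m$, $R(0)=1$, and $|R|\le1/S$ at every permitted value of $\theta$. We must show that the minimax error tends to $\bar\delta/S$.

*Upper bound.* Write $1-R(\theta)=\sum_{i=1}^m\beta_i\theta^i$. Let $\hat A_i$ be the U-statistic obtained by symmetrizing the kernel
$$K^{i-1}1(X_1=\dots=X_i)\,\tilde Z_1\tilde Y_1\prod_{l=2}^i\tilde Z_l\tilde D_l .$$
Since $\pi_x=1/2$, its mean is $K^{-1}\sum_x\delta_x\theta_x^i$. So $\sum_i\beta_i\hat A_i$ has absolute bias at most $\bar\delta/S$.

Given $l\ge1$ of its arguments, the symmetrized kernel has conditional mean at most $K^{l-1}1(X_1=\dots=X_l)$ in absolute value. Hoeffding's variance formula gives
$$\operatorname{var}(\hat A_i)=O\Big(\sum_{l\le m}K^{l-1}/n^l\Big)$$
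uniformly over the class. This tends to zero, because $n<K$ eventually and $K^{m-1}/n^m\to0$.

*Lower bound.* For $\eta=0$, take the $m+1$ points of $[c,\bar c]$ where $|R|=1/S$. Let the signed measure $\omega$ give them their Lagrange weights for evaluation at zero. These weights alternate in sign, starting with a positive weight at $c$, and so do the values of $R$. Since $R(0)=1$, it follows that
$$\int f\,d\omega=f(0)\quad(\deg f\le m),\qquad\|\omega\|_1=S .\tag{21}$$
For $\eta=1$, make the same construction in the variable $\theta^2$, and divide each weight equally between the two square roots. When $m=1$, use the single point $\theta^2=c^2$. Again (21) holds.

For $\sigma=\pm1$, draw the $\theta_x$ independently from $|\omega|/S$. Put $\delta_x=\sigma\bar\delta\operatorname{sign}\omega(\{\theta_x\})$, and give stratum $x$ the law $P_{\theta_x,\delta_x}$. By Lemma 1 and $\bar c+2\bar\delta\le1$, the resulting population belongs to $\mathcal E_\eta$. By the law of large numbers, $\Delta\to\sigma\bar\delta/S$ in prior probability.

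For a stratum with $l\le m$ observations, the difference between the two marginal laws is
$$\frac1S\int\big(P_{\theta,\bar\delta}^{\otimes l}-P_{\theta,-\bar\delta}^{\otimes l}\big)\,d\omega(\theta).$$
The integrand is a polynomial in $\theta$ of degree at most $m$ that vanishes at zero. By (21), the difference is zero. The probability that some stratum has more than $m$ observations is at most $n^{m+1}/K^m\to0$. The two marginal data laws therefore have total variation distance tending to zero.

We may assume that $|\hat\Delta|\le1$. The average of $(\hat\Delta-\bar\delta/S)^2$ and $(\hat\Delta+\bar\delta/S)^2$ is at least $(\bar\delta/S)^2$. Hence the average of the two Bayes risks is at least $(\bar\delta/S)^2-o(1)$. ∎
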